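# Logarithmic Error Bounds for Coordinate-free Isoline Tracking in 2-D Fields with Two-Sided Gradient Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and You steer a Dubins robot along an isoline of an unknown field by PI-like concentration feedback. For zero integral gain, and fields with $\gamma_1\le\|\nabla F\|\le\gamma_2$ and $\|\nabla^2F\|\le\gamma_3$ on the whole plane, their steady-state error bound is at least $\Lambda/k_p$. Here $k_p$ is the proportional gain and $\Lambda$ is a dimensionless number proportional to $\gamma_3$. We prove that, for fixed $K=\gamma_2/\gamma_1>1$ and under an explicit gain condition, the true order for large $\Lambda$ is $(\ln\Lambda)/k_p$. The worst peak error from a start on the isoline is $(2a+o(1))(\ln\Lambda)/k_p$ with an explicit $a=a(K)$. The worst steady-state error over all initial poses is determined asymptotically up to a factor of two. The main tool is a sharp bound on the rotation of the gradient, for which logarithmic spirals are extremal. Without a Hessian bound, the worst error is at least of order $(\ln k_p)/k_p$ for every $K>1$. This order is exact when $K$ is very close to one and the commanded approach rate is moderate.

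## I. Introduction

In isoline tracking, a mobile sensor has to find a prescribed level curve of an unknown field and travel along it. The task arises when a vehicle monitors a pollutant, a temperature front or a depth contour [1]–[5].

The available controllers fall into two groups. The first measures or estimates the gradient, for example with a formation of robots [5]. The second uses only the concentration along the path. It includes the sliding mode law of [3], the PD law of [4], and the PI-like law of Dong and You [1], [2].

The last of these is continuous and needs no position information. For zero integral gain, and under global bounds on the gradient and the Hessian, [1, Proposition 2] bounds its steady-state error by an expression that decays like $1/k_p$ and grows linearly with the Hessian bound. We know of no lower bound, and no improved upper bound, for this class of fields.

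In this paper, we determine how far that estimate can be improved. The linear growth can be replaced by logarithmic growth, and by nothing smaller. The reason is that the error is a high-pass filtered copy of the robot's heading. It therefore records the net rotation of the isoline over one time constant. When the gradient norm is bounded above and below on the whole plane, an isoline can accumulate a large rotation only by spiraling through many scales. We find the exact maximal rate of this spiraling, and we build fields that come arbitrarily close to it.

Section II sets up the problem, and Section III states the main result. Section IV proves the rotation bound. Sections V and VI give the upper and lower bounds on the error. Section VII treats fields without a Hessian bound, and Section VIII concludes.

## II. Problem Formulation

A Dubins robot with constant speed $v$ obeys
$$\dot p=v[\cos\theta,\ \sin\theta]',\qquad \dot\theta=\omega. \tag{1}$$
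As in [1, Section V], the field $F$ is twice differentiable and satisfies
$$\gamma_1\le\|\nabla F(p)\|\le\gamma_2,\qquad \|\nabla^2F(p)\|\le\gamma_3,\qquad \forall p\in\mathbb R^2. \tag{2}$$
We take the desired level to be zero, so that the tracking error is $\varepsilon(t)=F(p(t))$. The PI-like controller with zero integral gain is
$$\omega=k_p\big(\dot\varepsilon+c_1\tanh(\varepsilon/c_2)\big),\qquad k_p,c_1,c_2>0. \tag{3}$$

We study two worst-case errors over the fields in (2).

- The *steady-state error* $E_{\rm ss}$ is the supremum of $\limsup_{t\to\infty}|\varepsilon(t)|$ over all fields and all initial poses.
- The *peak error* $E_{\rm pk}$ is the supremum of $\sup_{t\ge0}|\varepsilon(t)|$ over all fields and all initial poses with $\varepsilon(0)=0$.

Two dimensionless numbers govern them:
$$K=\frac{\gamma_2}{\gamma_1}>1,\qquad \Lambda=\frac{\gamma_3vc_2}{\gamma_1c_1}.$$
The length $vc_2/c_1$ is the distance flown in one time constant of the sliding surface, and $\gamma_1/\gamma_3$ is a lower bound on the radius of curvature of an isoline. Their ratio is $\Lambda$.

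Define $\beta\in(0,\pi/2)$, $w>0$ and the *spiral rate* $a=a(K)$ by
$$\cos\beta=1/K,\qquad w\tanh w=\beta\cot\beta,\qquad a=\beta/w. \tag{4}$$
Note that $a=\tan\beta\tanh w$. As $K$ increases, $\beta$ increases and $w$ decreases, so $a(K)$ increases continuously from $0$ to $\infty$. One has $a\approx1.18\sqrt{K-1}$ near $K=1$, $a(2)\approx1.21$, and $a\sim\sqrt{\pi K/2}$ as $K\to\infty$.

## III. Main Result

### A. Error bounds for the PI-like controller

**Proposition 1.** Consider (1)–(3) with fixed $K>1$, and suppose that
$$0<c_1<v\gamma_1,\qquad k_p>\frac{\gamma_3v}{\gamma_1\min\{c_1,\ v\gamma_1-c_1\}}. \tag{5}$$

(a) There is a constant $C$, depending only on $K$, such that
$$\max\{E_{\rm pk},E_{\rm ss}\}\le\frac{2a\ln(1+\Lambda)+C}{k_p}.$$

(b) As $\Lambda\to\infty$,
$$E_{\rm pk}\ge\frac{(2a-o(1))\ln\Lambda}{k_p},\qquad E_{\rm ss}\ge\frac{(a-o(1))\ln\Lambda}{k_p},$$
where $o(1)$ depends only on $K$ and $\Lambda$. Both bounds are realized by smooth fields and a robot that starts on the isoline with a tangent heading.

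For any $\ell>0$, the rescaling $p\to p/\ell$, $t\to vt/\ell$, $F\to F/(\gamma_1\ell)$ makes $v=\gamma_1=1$ and $\gamma_2=K$. It maps
$$(k_p,\ c_1,\ c_2,\ \gamma_3)\ \to\ \Big(k_p\gamma_1\ell,\ \frac{c_1}{v\gamma_1},\ \frac{c_2}{\gamma_1\ell},\ \frac{\gamma_3\ell}{\gamma_1}\Big)$$
and preserves $k_p\varepsilon$ and $\Lambda$. In Sections IV–VI, the proofs use $\ell=\gamma_1/\gamma_3$. Then
$$v=\gamma_1=\gamma_3=1,\qquad \Lambda=c_2/c_1,\qquad k_pc_1>1,\qquad k_p(1-c_1)>1. \tag{6}$$

### B. Comparison with the existing results

In our notation, the bound of [1, Proposition 2] is
$$\tanh^{-1}\frac{\Lambda+K}{k_p\sin\epsilon}\ \ge\ \frac{\Lambda+K}{k_p},$$
and it requires the initial heading to lie in a sector of margin $\epsilon$. Proposition 1(a) is exponentially better in $\Lambda$ for large $\Lambda$, and it allows every initial pose. Condition (5) follows from the gain conditions of [1] when $c_1<v\gamma_1\cos\epsilon$ and $c_2\ge1$. The examples in part (b) start at the center of the sector of [1], so they also limit any improvement under the original hypotheses. They concern the controller (3) only.

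The same expression appears in [2, Proposition 8], where (2) is assumed only on compact sets without critical points. In that setting, linear growth is unavoidable: a circular isoline gives an error asymptotic to $\Lambda/k_p$ for large $k_p$ [2, Section 4.1]. Our improvement thus depends on the global form of (2), which rules out closed isolines.

Logarithmic rotation bounds are classical in geometry. John [6] proved one for $L$-bi-Lipschitz maps of the plane, and Gutlyanskiĭ and Martio [7] found the sharp coefficient $L-1/L$; see also [8], [9]. A gradient line of $F$ is a bi-Lipschitz image of $\mathbb R$. Hence these results, with an extension theorem such as [10], suggest Lemma 1 below with some coefficient. They do not give the coefficient (4), which vanishes like a square root as $K\to1$. To our knowledge, the sharp coefficient and its consequences for tracking are new.

## IV. Rotation of the Gradient

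Since $\nabla F$ never vanishes, it has a continuous argument $\Theta:\mathbb R^2\to\mathbb R$. By (2), $\|\nabla\Theta\|\le\gamma_3/\gamma_1$. Over long distances a much stronger estimate holds.

**Proposition 2.** Under (2), for all $p,q\in\mathbb R^2$,
$$|\Theta(p)-\Theta(q)|\le2a\ln\Big(1+\frac{\gamma_3}{\gamma_1}\|p-q\|\Big)+C, \tag{7}$$
where $C$ depends only on $K$. For no $K>1$ can the coefficient $2a$ be decreased.

The proof rests on a lemma about a single gradient line. Let $\Phi_t$ be the flow of $\nabla F/\|\nabla F\|^2$. This vector field is locally Lipschitz with norm at most one, so the flow is complete. Since $F$ is $K$-Lipschitz,
$$F(\Phi_tp)=F(p)+t,\qquad |t|/K\le\|\Phi_tp-p\|\le|t|. \tag{8}$$

Choose a base point. After translating, rotating and subtracting a constant, assume that it is the origin and that $F(0)=\Theta(0)=0$. We work on the universal cover of the punctured plane, with coordinates $(\ln r,\alpha)\in\mathbb R^2$, where $\alpha$ is the polar angle. Lengths and gradients are those of the original plane.

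For even $j$, let $\Gamma_j$ be the lift of $\{\Phi_t0:t>0\}$ along which $\alpha\to j\pi$ as $t\to0$. For odd $j$, define $\Gamma_j$ in the same way from $\{\Phi_t0:t<0\}$. These *arms* have three elementary properties.

1. Along $\Gamma_j$, the quantity $|F|=|t|$ grows at least as fast as arc length, and $r\le|F|\le Kr$. The sign of $F$ is $(-1)^j$.
2. On the part $|t|\le1$, any two velocity directions differ by at most one radian, because $\Theta$ is 1-Lipschitz. Hence $r$ is strictly increasing there and $|\alpha-j\pi|\le1$. This part contains every point of $\Gamma_j$ with $r\le1/K$.
3. The arms are disjoint simple curves running from $\ln r=-\infty$ to $\ln r=+\infty$. By the Jordan curve theorem, each divides the cover into a part *above* it and a part *below* it. A point with $r\le1/K$ is above $\Gamma_j$ if $\alpha>j\pi+1$, and below it if $\alpha<j\pi-1$. In particular, $\Gamma_j$ lies below $\Gamma_{j+1}$.

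**Lemma 1.** There is $C_0>1$, depending only on $K$, such that $|\alpha-j\pi|\le a\ln(1+r)+C_0$ on $\Gamma_j$.

*Proof.* We use a first-contact comparison with logarithmic spirals, in the spirit of the sliding method [11]. Set
$$m=\sqrt{1+a^2},\qquad \delta=\arctan a,\qquad r_0=\frac{\sin(\beta-\delta)}{K},\qquad r_*=\frac{e^{-1/a}r_0}{m+2}.$$
Here $\delta<\beta$, because $a=\tan\beta\tanh w$. Define
$$\rho_j(\alpha)=r_*e^{(\alpha-j\pi)/a},\qquad S_j=\{r=\rho_j(\alpha)\},\qquad U_j=\frac{r+a^2\rho_j(\alpha)}{m}.$$
Then $U_j=mr$ on the spiral $S_j$, and
$$\|\nabla U_j\|^2=\frac{1+a^2\rho_j^2/r^2}{m^2}\le1\quad\text{wherever } r\ge\rho_j. \tag{9}$$
On the part of $\Gamma_j$ with $r_0\le r\le1/K$, property 2 gives $\rho_j\le r/(m+2)$. Therefore $\rho_j<r$ and $U_j<r\le|F|$ on that part.

Call a point of $\Gamma_j\cap S_j$ with $r\ge r_0$ a *contact*. We show that there is none. Suppose otherwise. The configuration is invariant under $(j,\alpha)\to(j+2,\alpha+2\pi)$, and $r\to\infty$ along each arm. So there is a contact of least radius $R$, and $R>1/K$.

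*Step 1: a lower bound on $|F|$.* We claim that, for every $j$,
$$|F|>\min\{U_j,\ mR\}\quad\text{on }\Gamma_j\cap\{r\ge r_0\}. \tag{10}$$
This set is a terminal subarc of $\Gamma_j$, and $|F|>U_j$ at its first point. Up to and including its first contact, the arc stays in $\{r\ge\rho_j\}$. There $|F|-U_j$ is nondecreasing, by (9) and property 1. At the first contact $U_j=mr\ge mR$, and afterwards $|F|$ keeps increasing. This proves (10).

*Step 2: a segment to the next spiral.* Let $P\in\Gamma_j\cap S_j$ be a contact of radius $R$. Let $P'\in S_{j+1}$ have radius $R'=Re^{-2w}$. Then
$$\alpha(P')-\alpha(P)=\pi-2aw=\pi-2\beta\in(0,\pi),$$
so the straight segment $PP'$ lifts to the cover.

In the triangle $0PP'$, the angles at $P'$ and $P$ add up to $2\beta$. By the law of tangents, half of their difference has tangent
$$\tan\beta\cdot\frac{R-R'}{R+R'}=\tan\beta\tanh w=a.$$
These angles are therefore $\beta+\delta$ and $\beta-\delta$. The law of sines gives $(R+R')/\|P-P'\|=\cos\delta/\cos\beta$, that is,
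$$K\|P-P'\|=m(R+R'). \tag{11}$$

On the segment, $r\ge R\sin(\beta-\delta)>r_0$. Moreover, $\ln r$ is a convex function of $\alpha$ along a straight line, and its slope at $P'$ is $\cot(\beta+\delta)<1/a$. Thus $\ln r-\alpha/a$ decreases from $P$ to $P'$, and the whole segment lies in $\{r\ge\rho_{j+1}\}$.

*Step 3: the contradiction.* Follow the segment from $P$ to $P'$, and then follow $S_{j+1}$ inward to radius $r_0$. This path starts below $\Gamma_{j+1}$. It ends at the angle $(j+1)\pi+1+a\ln(m+2)$, hence above $\Gamma_{j+1}$. So it meets $\Gamma_{j+1}$ at some point $Q$. By the minimality of $R$, the point $Q$ is not on the spiral part of the path, so it lies on the segment.

By (9), $U_{j+1}(Q)\ge mR'-\|Q-P'\|$. Then (10) yields
$$|F(P)|>mR,\qquad |F(Q)|>mR'-\|Q-P'\|.$$
The values $F(P)$ and $F(Q)$ have opposite signs. Using (11), we obtain
$$K\|P-Q\|\ge|F(P)|+|F(Q)|>K\|P-P'\|-\|Q-P'\|\ge K\|P-Q\|,$$
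which is impossible.

Hence $r>\rho_j$ on $\Gamma_j\cap\{r\ge r_0\}$, which means $\alpha-j\pi<a\ln(r/r_*)$. Together with property 2, this proves the upper bound with $C_0=a\ln(1/r_*)>1$. Reflecting the plane in the $x$-axis gives the lower bound. ∎

*Proof of Proposition 2.* Let $Z=F^{-1}(0)$. By (8), the flow gives a homeomorphism $Z\times\mathbb R\to\mathbb R^2$, so $Z$ is contractible. The set
$$\mathcal D=\{(p,q):F(p)<F(q)\}\ \cong\ Z\times Z\times\{t<t'\}$$
is contractible as well. Thus $q-p$ has a continuous argument $\Psi(p,q)$ on $\mathcal D$.

The vector $(\Phi_tp-p)/t$ extends continuously to $t=0$, where it is a positive multiple of $\nabla F(p)$. After adding one multiple of $2\pi$ to $\Psi$, we therefore have, for every $p_0$,
$$\Psi(p,\Phi_tp)\to\Theta(p_0)\quad\text{as }(p,t)\to(p_0,0^+). \tag{12}$$

Take $p$ as the base point. The map $q\mapsto(\ln\|q-p\|,\ \Psi(p,q)-\Theta(p))$ lifts the connected set $\{q:F(q)>F(p)\}$ to the cover. Its image contains $\Gamma_0$ by (12), and misses $\Gamma_{\pm1}$ because of the sign of $F-F(p)$. So the image lies between $\Gamma_{-1}$ and $\Gamma_1$.

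By Lemma 1, the connected region $\{\alpha>\pi+a\ln(1+r)+C_0\}$ misses $\Gamma_1$, and by property 3 it lies above $\Gamma_1$. The symmetric statement holds for $\Gamma_{-1}$. Hence
$$|\Psi(p,q)-\Theta(p)|\le a\ln(1+\|p-q\|)+C_0+\pi.$$

Now apply this to $-F$ with base point $q$. The gradient angle becomes $\Theta+\pi$, and by (12) the normalized chord angle becomes $\Psi(p,q)+\pi$. So the same bound holds for $|\Psi(p,q)-\Theta(q)|$. Adding the two bounds gives (7) when $F(p)\ne F(q)$, and the remaining case follows by continuity. Sharpness is proved in Remark 1 below. ∎

## V. Isoline Tracking in Scalar Fields

The next lemma converts a bound on the heading into a bound on the error. It starts from the relation between $\theta$ and $\varepsilon$ that is also used in [2, Section 6].

**Lemma 2.** Suppose that a solution of (1) and (3) satisfies, for constants $A,B\ge0$,
$$|\theta(t)-\theta(\tau)|\le A\ln(1+|t-\tau|)+B,\qquad\forall t,\tau\ge0.$$
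Then $\varepsilon$ is bounded, and $M=\limsup_{t\to\infty}|\varepsilon(t)|$ satisfies
$$k_pM\le A\ln\Big(1+\frac{c_2+M}{c_1}\Big)+B. \tag{13}$$
If $\varepsilon(0)=0$, then (13) also holds for $M=\sup_{t\ge0}|\varepsilon(t)|$.

*Proof.* Write (3) as $\dot\varepsilon+\lambda(t)\varepsilon=\dot\theta/k_p$, where $\lambda=c_1\tanh(\varepsilon/c_2)/\varepsilon$, with value $c_1/c_2$ at $\varepsilon=0$. Since $\tanh x\ge x/(1+x)$ for $x\ge0$, we have $\lambda\ge c_1/(c_2+|\varepsilon|)$.

Fix $t_1<t$ and let $W(\tau)=\exp(-\int_\tau^t\lambda)$. Variation of constants and integration by parts give
$$k_p\varepsilon(t)=k_pW(t_1)\varepsilon(t_1)+\int_{[t_1,t]}\big(\theta(t)-\theta(\tau)\big)\,d\nu(\tau).$$
Here $\nu$ is the probability measure with an atom $W(t_1)$ at $t_1$ and density $W'$ on $(t_1,t]$. Let $M_1=\max_{[t_1,t]}|\varepsilon|$. The mean of $t-\tau$ under $\nu$ is $\int_{t_1}^tW\le(c_2+M_1)/c_1$. By Jensen's inequality,
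$$k_p|\varepsilon(t)|\le k_pW(t_1)|\varepsilon(t_1)|+A\ln\Big(1+\frac{c_2+M_1}{c_1}\Big)+B.$$

Take $t_1=0$ and maximize over $t\in[0,T]$. The right side is sublinear in $M_1$, so $\varepsilon$ is bounded independently of $T$. This also gives the last assertion. Boundedness implies $W(t_1)\to0$ as $t\to\infty$. Letting first $t\to\infty$ and then $t_1\to\infty$ proves (13) for the limit superior. ∎

*Proof of Proposition 1(a).* Let $\phi=\theta-\Theta(p)$ be the angle from the gradient to the heading. Then
$$\dot\phi=k_p\big(\|\nabla F\|\cos\phi+c_1\tanh(\varepsilon/c_2)\big)-\nabla\Theta\cdot\dot p. \tag{14}$$
By (6), $\dot\phi>0$ when $\phi\in2\pi\mathbb Z$, and $\dot\phi<0$ when $\phi\in\pi+2\pi\mathbb Z$. So $\phi$ stays in an interval of length $3\pi$, whatever its initial value.

Since $\|p(t)-p(\tau)\|\le|t-\tau|$, Proposition 2 lets us apply Lemma 2 with $A=2a$ and with $B$ depending only on $K$. Put $y=k_pM$. As $1/c_1<k_p$, (13) gives
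$$y\le2a\ln(1+\Lambda+y)+B.$$
From $\ln(1+\Lambda+y)\le\ln(1+\Lambda)+\ln(1+y)$ we first get $y\le C'(1+\Lambda)$, with $C'$ depending only on $K$. Substituting this into the right side yields $y\le2a\ln(1+\Lambda)+2a\ln(1+C')+B$. ∎

## VI. Isoline Tracking in Spiral Fields

We now reverse Step 2 of Lemma 1. The segments used there become gradient lines of a field of the form $rf(\alpha-b\ln r)$. In the polar frame, such a field has gradient $(f-bf_\psi,\ f_\psi)$, where $\psi$ denotes the argument of $f$. Write
$$N=\sqrt{(f-bf_\psi)^2+f_\psi^2}.$$

**Lemma 3.** For every $b_0\in(0,a)$ there is a smooth function $f(\psi,b)$ on $\mathbb R\times[0,b_0]$ such that:

- $f(\psi+\pi,b)=-f(\psi,b)$, and $f(\psi,0)=g\sin\psi$ for a constant $g>0$;
- $1<N<K$ everywhere;
- $f(\cdot,b)$ has exactly one zero $z(b)$ in $[-\pi/2,\pi/2]$, and $f_\psi>0$ there.

*Proof.* For $b\in(0,b_0]$, define $K_b<K$ by $a(K_b)=b$. In this proof, $\beta,w,\delta,m$ are the constants associated with $K_b$. For $\chi\in[\beta+\delta,\ \pi-\beta+\delta]$, set
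$$f=K_bm\cos(\chi-\delta),\qquad \psi=\frac\pi2+\beta+\delta-\chi+b\ln\frac{\sin\chi}{\sin(\beta+\delta)}.$$
Then $d\psi/d\chi=-m\sin(\chi-\delta)/\sin\chi<0$. Also,
$$\frac{\sin(\beta+\delta)}{\sin(\beta-\delta)}=\frac{1+\tanh w}{1-\tanh w}=e^{2w},\qquad bw=\beta.$$
Hence $\psi$ runs from $\pi/2$ to $-\pi/2$ while $f$ runs from $m$ to $-m$. On this interval,
$$f_\psi=K_b\sin\chi>0,\qquad f-bf_\psi=K_b\cos\chi,\qquad N=K_b.$$
Extend $f$ by $f(\psi+\pi,b)=-f(\psi,b)$. It is continuous, with corners at $\psi\in\pi/2+\pi\mathbb Z$.

As $b\to0$, we have $\beta,\delta\to0$ and $K_b\to1$. Moreover $b\ln\sin\chi\to0$ uniformly, because $\sin\chi\ge e^{-2w}\sin(\beta+\delta)$ and $\beta+\delta\ge\arctan b$. Thus $f\to\sin\psi$ and $f_\psi\to\cos\psi$ uniformly. Put $f=\sin\psi$ for $b\le0$. Now $f$ is jointly continuous, and $f_\psi$ is bounded and jointly continuous away from the corner lines.

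Mollify $f$ at scale $h$ with a product kernel that is even in $\psi$ and samples only parameters in $[b-h,b]$. Antiperiodicity is preserved, and the profile at $b=0$ remains a positive multiple of $\sin\psi$. As $h\to0$, the following hold uniformly for the mollified function.

- By convexity of the Euclidean norm, $N\le K_{b_0}+O(h)$.
- Away from the corner lines, $f$ and $f_\psi$ converge uniformly, so $N\ge1-o(1)$.
- Near the corner lines, $|f|$ is close to $m$. The Cauchy–Schwarz inequality gives $N\ge|f|/m$, so again $N\ge1-o(1)$.

For small $h$, the function has no zero near the corner lines, and $f_\psi>0$ on the rest of $(-\pi/2,\pi/2)$. Multiplying it by a fixed constant in $(1,K/K_{b_0})$ and taking $h$ small completes the proof. ∎

**Lemma 4.** For every $b_0\in(0,a)$ there is $C_1$ with the following property. Whenever $R_1/R_0\ge C_1$, there is a smooth field with $1\le\|\nabla F\|\le K$ and $\|\nabla^2F\|\le C_1/R_0$ such that:

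(i) its zero isoline is one smooth curve, which passes in order through the points $o_j=(4jR_1,0)$, $j\in\mathbb Z$, with arc length at most $C_1R_1$ between consecutive points;

(ii) on the disc of radius $R_0$ about $o_j$, we have $\Theta=\pi/2-(-1)^j\Omega$, where $\Omega\ge b_0\ln(R_1/R_0)-C_1$.

*Proof.* As in the extremal examples for bi-Lipschitz maps [7], [8], we twist an annulus. Choose a smooth function $b(u)\in[0,b_0]$ that vanishes outside $[\ln R_0,\ln R_1]$ and equals $b_0$ inside, except on two ramps of fixed shape and length. Let $\vartheta(u)=-\int_u^\infty b$ and $\Omega=\int_{\mathbb R}b$. Define
$$G=r\,f\big(\alpha-\vartheta(\ln r),\ b(\ln r)\big).$$
In the polar frame, $\nabla G=(f-bf_\psi+b'f_b,\ f_\psi)$. The inequalities $1<N<K$ are strict on a compact period. So long enough ramps, depending only on $b_0$ and $K$, give $1\le\|\nabla G\|\le K$.

These gradient components have bounded derivatives in $\ln r$ and $\alpha$. Thus $\|\nabla^2G\|=O(1/r)$ on the annulus. Elsewhere $G$ is linear: $G=gr\sin\alpha$ for $r\ge R_1$, and $G=gr\sin(\alpha+\Omega)$ for $r\le R_0$.

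The zero set consists of the curve $\alpha=\vartheta(\ln r)+z(b(\ln r))$ and its image under a half turn. Along it, $d\alpha/d\ln r$ is bounded, so its length within $r\le R_1$ is $O(R_1)$.

Normalize $\Theta=\pi/2$ outside the disc of radius $R_1$. Along the first curve $f_\psi>0$, so $\Theta-\alpha$ stays in $(0,\pi)$. Hence $\Theta=\pi/2-\Omega$ on the inner disc.

Finally, start from the field $gy$. In the disc of radius $R_1$ about $o_j$, replace it by a translate of $G(x,y)$ for even $j$, and of $G(-x,y)$ for odd $j$. The reflection replaces $\Theta$ by $\pi-\Theta$, which gives (ii). ∎

**Remark 1.** Take $R_0=C_1$ and let $R_1\to\infty$. These fields satisfy (2) with $\gamma_1=\gamma_3=1$, and
$$|\Theta(o_0)-\Theta(o_1)|\ge2b_0\ln\|o_0-o_1\|-O(1).$$
Since $b_0<a$ is arbitrary, the coefficient in Proposition 2 is sharp.

*Proof of Proposition 1(b).* Fix $b_0<a$. All implied constants below depend only on $K$ and $b_0$. Apply Lemma 4 with
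$$R_0=\ln^2\Lambda,\qquad R_1=\Lambda/\ln\Lambda.$$
Then $\Omega\ge(b_0-o(1))\ln\Lambda$. The Hessian bound $\mu=C_1/R_0$ tends to zero, so the field is admissible for large $\Lambda$. Let $\mathcal L$ be its zero isoline, and start the robot at $o_0$ with $\phi=\pi/2$.

*The robot stays close to $\mathcal L$.* Part (a) gives $k_p|\varepsilon(t)|=O(\ln\Lambda)$ for all $t\ge0$. Since $k_p>1$, it follows from (8) that
$$\operatorname{dist}(p,\mathcal L)\le|\varepsilon|=o(R_0),\qquad |c_1\tanh(\varepsilon/c_2)|\le|\varepsilon|/\Lambda=o(1).$$
As $\|\nabla\Theta\|\le\mu$, equation (14) becomes $\dot\phi=k_p(\|\nabla F\|\cos\phi+o(1))$. An interval of length $o(1)$ about $\pi/2$ is therefore invariant, and $\phi(t)=\pi/2+o(1)$ uniformly in $t$.

*The robot advances along $\mathcal L$.* For $q,q'\in\mathcal L$, Taylor's formula gives
$$|\nabla F(q)\cdot(q'-q)|\le\mu\|q'-q\|^2/2.$$
So the open discs of radius $1/\mu$ tangent to $\mathcal L$ do not meet $\mathcal L$. The robot is at distance $o(1/\mu)$ from $\mathcal L$, and hence has a unique nearest point $q(t)\in\mathcal L$.

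In Frenet coordinates, $q(t)$ moves with speed $\cos\zeta/(1-\kappa d)$. Here $d$ is the signed distance, $\kappa$ is the curvature, and $\zeta$ is the angle between the heading and the tangent at $q(t)$. We have $|\kappa d|\le\mu|d|=o(1)$ and $|\zeta|\le|\phi-\pi/2|+\mu|d|=o(1)$. Thus $q(t)$ moves in one direction with speed at least $1/2$.

It passes successive centers at times $0=t_0<t_1<\cdots$, with $t_n\to\infty$ and $t_{n+1}-t_n\le2C_1R_1$. At each of these times the robot is in the corresponding disc of radius $R_0$. By Lemma 4(ii),
$$|\theta(t_{n+1})-\theta(t_n)|\ge2\Omega-o(1).$$

*The rotation forces an error.* Integrating (3) gives
$$|\theta(t_{n+1})-\theta(t_n)|\le k_p|\varepsilon(t_{n+1})|+k_p|\varepsilon(t_n)|+\frac1\Lambda\int_{t_n}^{t_{n+1}}k_p|\varepsilon|\,dt.$$
The last term is $O(R_1\ln\Lambda/\Lambda)=O(1)$. Therefore
$$k_p|\varepsilon(t_n)|+k_p|\varepsilon(t_{n+1})|\ge(2b_0-o(1))\ln\Lambda,\qquad\forall n\ge0.$$
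Taking $n=0$, where $\varepsilon(t_0)=0$, bounds $E_{\rm pk}$ from below. Letting $n\to\infty$ bounds $E_{\rm ss}$ from below. Since $b_0<a$ is arbitrary, the proof is complete. ∎

## VII. Isoline Tracking without a Hessian Bound

Since $\gamma_3$ enters only through a logarithm, it is natural to try to remove it. Let $E^\infty_{\rm ss}$ be the worst steady-state error over all initial poses and all $C^2$ fields with $\gamma_1\le\|\nabla F\|\le\gamma_2$ on $\mathbb R^2$.

**Proposition 3.** Fix $v,\gamma_1,\gamma_2,c_2$ and $c_1\in(0,v\gamma_1)$.

(a) For every $K>1$, we have $E^\infty_{\rm ss}\ge(a-o(1))(\ln k_p)/k_p$ as $k_p\to\infty$.

(b) If $K\le1.0001$, $c_1\le v\gamma_1/2$ and $k_p\ge1/c_2$, then, with an absolute constant $C$,
$$E^\infty_{\rm ss}\le\frac C{k_p}\ln\Big(2+\frac{k_p\gamma_1vc_2}{c_1}\Big).$$

*Proof.* For (a), apply Proposition 1(b) with $\gamma_3=k_p\gamma_1\min\{c_1,v\gamma_1-c_1\}/(2v)$. Then (5) holds and $\Lambda$ is proportional to $k_p$.

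For (b), rescale with $\ell=1/(k_p\gamma_1)$. Then $v=\gamma_1=k_p=1$, $c_1\le1/2$ and $c_2\ge1$.

We first show that $F$ is nearly affine on discs of radius $10$, by the standard comparison with two distant points of a gradient line. Fix $p$ and set
$$L=1000,\qquad p_\pm=\Phi_{\pm L}p-p,\qquad u_\pm=\pm Kp_\pm/L.$$
By (8), $\|u_\pm\|\ge1$ and
$$L-K\|p_+-z\|\le F(p+z)-F(p)\le-L+K\|p_--z\|.$$
Also,
$$\|p_\pm-z\|\le\frac{L^2+\|p_\pm-z\|^2}{2L}\le L-\frac{p_\pm\cdot z}{L}+\frac{\|z\|^2}{2L}.$$
For $\|z\|\le10$ it follows that
$$u_+\cdot z-0.16\le F(p+z)-F(p)\le u_-\cdot z+0.16. \tag{15}$$
Using (15) at $z$ and $-z$ gives $|(u_+-u_-)\cdot z|\le0.32$. Hence $|F(p+z)-F(p)-u_+\cdot z|\le0.48$.

Let $\bar F(p)$ be the mean of $F$ over the disc of radius $10$ about $p$. Averaging (15) gives $|\bar F-F|\le0.16$. The divergence theorem gives $\|\nabla\bar F(p)-u_+\|\le2(0.48)/10$ and $\|\nabla^2\bar F\|\le2K/10$. Thus
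$$0.9\le\|\nabla\bar F\|\le K,\qquad\|\nabla^2\bar F\|\le0.21.$$
The gradient angle $\bar\Theta$ of $\bar F$ therefore satisfies $\|\nabla\bar\Theta\|\le0.24$.

Define $\bar\phi=\theta+\bar F(p)-F(p)-\bar\Theta(p)$. By (3),
$$\dot{\bar\phi}=\|\nabla\bar F\|\cos(\bar\phi+F-\bar F)+c_1\tanh(\varepsilon/c_2)-\nabla\bar\Theta\cdot\dot p.$$
On $2\pi\mathbb Z$, this is at least $0.9\cos0.16-0.5-0.24>0$. On $\pi+2\pi\mathbb Z$, it is negative for the same reason. So $\bar\phi$ stays in an interval of length $3\pi$.

Apply Proposition 2 to $\bar F$ with the bounds $(0.9,\,1.8,\,0.9)$. This gives the hypothesis of Lemma 2 with absolute constants $A$ and $B$. Since $c_2\ge1$, (13) yields
$$M\le A\ln(1+c_2/c_1)+A\ln(1+M)+B.$$
Hence $M\le C\ln(2+c_2/c_1)$, which is the claim in the original units. ∎

## VIII. Conclusion

For the PI-like controller of [1] with zero integral gain, under the global bounds (2) and the gain condition (5), the worst-case error is of order $(\ln\Lambda)/k_p$ for large $\Lambda$. For the peak error the leading constant is exactly $2a(K)$, the maximal rate at which the gradient can rotate. Two questions remain open. The leading constant of the steady-state error is located only between $a(K)$ and $2a(K)$. The upper bound without a Hessian assumption is proved only for $K\le1.0001$, a range that we have not tried to optimize.
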